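# The Heat Divergence as an Optimal Unbiased Surrogate for the Wasserstein Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample gradients of the Wasserstein metric are biased, and Bellemare et al. (2017) proposed training with the Cramér distance instead. We determine how far this replacement can be improved. Suppose that a distribution on $[0,1]^d$ lies within 1-Wasserstein distance $\varepsilon$ of a model class. In the worst case, the Cramér (energy) distance selects a model at distance of order $\varepsilon^{1/(d+1)}$. We show that the best possible order, among all losses estimated without bias from a batch of fixed size, is exactly $\varepsilon^{(d+2)/(2d+2)}$. The lower bound holds even when the loss is designed for the model class. It is attained by an explicit divergence that is sum invariant, is scale sensitive, and has unbiased gradients from a single sample. On the line this divergence improves $\varepsilon^{1/2}$ to $\varepsilon^{3/4}$, and its exponent exceeds $1/2$ in every dimension. Finally, when the loss can only draw samples from the model, we show that the optimal order is $\varepsilon^{2/(d+2)}$.

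## 1 Introduction

When no model fits the data exactly, the loss decides which errors the learner will make. The Wasserstein metric is attractive here because it charges little for placing mass near the right location. However, Bellemare et al. (2017) showed that its sample gradients are biased and can lead to the wrong minimum. They recommended the Cramér distance, which has similar invariance properties and no such bias, and asked whether some unbiased estimator could minimize the Wasserstein metric itself.

Every strictly proper scoring rule finds the target when the target belongs to the model class (Gneiting and Raftery, 2007). The question is therefore about misspecification. If the best model is at Wasserstein distance $\varepsilon$ from the target, how close a model can an unbiased loss select?

We answer this question up to constant factors, for every fixed dimension and batch size.

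| Loss | Worst-case distance of the selected model | $d=1$ |
|---|---|---|
| Cramér or energy distance | $\varepsilon^{1/(d+1)}$ | $\varepsilon^{1/2}$ |
| Best loss that only samples the model (batch size $\ge2$) | $\varepsilon^{2/(d+2)}$ | $\varepsilon^{2/3}$ |
| Best sample loss | $\varepsilon^{(d+2)/(2d+2)}$ | $\varepsilon^{3/4}$ |

In general, then, no sample loss minimizes the Wasserstein metric even up to a constant factor. On the other hand, the Cramér distance is far from optimal. We place it in a one-parameter family, the *heat divergences*, and show that another member attains the last row of the table.

## 2 Divergences and Sample Losses

Let $\Omega=[0,1]^d$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

### 2.1 Divergences and Their Properties

The 1-Wasserstein metric is
$$w(P,Q)=\inf_{X\sim P,\,Y\sim Q}\mathbb E|X-Y|=\sup_{f\text{ 1-Lipschitz}}\int f\,d(P-Q),$$
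where the infimum is over couplings and $|\cdot|$ is the Euclidean norm. For independent $X,X'\sim P$ and $Y,Y'\sim Q$, the energy distance is
$$\mathcal E(P,Q)=2\,\mathbb E|X-Y|-\mathbb E|X-X'|-\mathbb E|Y-Y'|.$$
On the line it is twice the Cramér distance $\int(F_P-F_Q)^2$, where $F_P$ and $F_Q$ are the distribution functions.

Bellemare et al. ask three things of a divergence $\mathbf d$. We identify random variables with their laws and write $\hat P_m$ for the empirical distribution of $m$ independent draws from $P$.

- **(I)** Sum invariance: $\mathbf d(A+X,A+Y)\le \mathbf d(X,Y)$ for $A$ independent of $X,Y$.
- **(S)** Scale sensitivity of order $\beta>0$: $\mathbf d(aX,aY)\le a^\beta\,\mathbf d(X,Y)$ for $a>0$.
- **(U)** Unbiased sample gradients: $\mathbb E\,\nabla_\theta\mathbf d(\hat P_m,Q_\theta)=\nabla_\theta\mathbf d(P,Q_\theta)$.

### 2.2 The Error of a Sample Loss

A *model class* $\mathcal Q$ is a finite nonempty set of distributions on $\Omega$. Finiteness only strengthens our lower bounds, and the upper bounds hold for any class in which the relevant minima are attained.

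A *sample loss* of batch size $m$ is a bounded measurable function $\ell:\mathcal Q\times\Omega^m\to\mathbb R$. Its expectation is
$$L(P,Q)=\mathbb E\,\ell(Q;X_1,\dots,X_m),\qquad X_1,\dots,X_m\sim P\text{ independent}.$$
This is the objective whose gradient is estimated without bias by differentiating $\ell$. Conversely, suppose an objective has an unbiased gradient estimator based on $m$ samples. Integrating the estimator along paths of models, when this commutes with expectation, gives a sample loss with the same minimizers. For a divergence with (U), that loss is $\mathbf d(\hat P_m,Q)$.

We measure a loss by
$$\operatorname{err}(\ell,\mathcal Q,\varepsilon)=\sup\Big\{w(P,\hat Q)\;:\;\min_{Q\in\mathcal Q}w(P,Q)\le\varepsilon,\ \ \hat Q\in\arg\min_{Q\in\mathcal Q}L(P,Q)\Big\},$$
where $P$ ranges over distributions on $\Omega$. This error remains with unlimited data and perfect optimization. Exact Wasserstein minimization would have error at most $\varepsilon$.

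Designing the loss for the class can help greatly. For uniform mixtures of a given number of atoms on the line, quantile regression finds an exact Wasserstein minimizer (Dabney et al., 2018). For a class of two models, let $f$ be an optimal Lipschitz function for the pair. The loss $(f(x)-\mathbb E_Qf)^2$ then has error at most $3\varepsilon$, by the argument used for the Scheffé estimate (Devroye and Lugosi, 2001).

## 3 Limits of Unbiased Sample Losses

Our first result gives a class for which no such design is possible. Proofs of all results are in the appendix. Throughout,
$$\alpha=\frac{d+2}{2d+2}.$$

**Theorem 1.** *For all $d,m\ge1$ and $\varepsilon\in(0,1]$, there is a model class $\mathcal Q$ such that every sample loss $\ell$ of batch size $m$ satisfies*
$$\operatorname{err}(\ell,\mathcal Q,\varepsilon)\ \ge\ c\,m^{-3}\,\varepsilon^{\alpha}.$$

The loss is chosen after $\mathcal Q$ and $\varepsilon$, and it need not be proper, smooth or computable. Since $\alpha<1$, a constant-factor approximation requires a batch size that grows polynomially in $1/\varepsilon$.

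The proof constructs a random target together with a good model and a competitor. Divide $\Omega$ into $N=n^d$ cells of equal mass. The good model differs from the target in at most $m$ cells, at a transport cost of about $1/(nN)$. The competitor differs in many cells, each by a fraction of about $N^{-1/2}$ of its mass, at a cost of about $1/(n\sqrt N)$. We arrange that the pair (batch, model) has exactly the same law for both models. We also confine both models to an error-correcting code, so that every model other than the good one is far from the target.

### Lower Bounds in the Literature

The bias theorem of Bellemare et al. (2017) concerns the plug-in loss $w(\hat P_m,Q)$, and Fatras et al. (2020) study the objective obtained by averaging minibatch transport costs. Bińkowski et al. (2018) rule out unbiased estimation of integral probability metrics. Frongillo et al. (2022) characterize, on finite spaces, the divergences that a sample loss can implement: they are polynomials in the sampled distributions. These results leave open whether a different objective could have nearly the same minimizers as $w$, which is what Theorem 1 excludes.

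We use the same polynomial structure. The idea of matching moments under two priors comes from functional estimation (see Cai and Low, 2011). Here the match must be exact, must hold jointly with the model, and must survive the restriction to a code.

## 4 The Heat Divergence

We now construct a divergence that meets the bound of Theorem 1. It uses one sample and depends on neither $\mathcal Q$ nor $\varepsilon$.

### 4.1 Definition and Analysis

In this section, distributions on $\mathbb R^d$ have finite second moments. Let $\varphi_t$ be the density of $\mathcal N(0,tI)$, and put $p_t=P*\varphi_t$ and $q_t=Q*\varphi_t$. For $1<r\le2$ and $u,v>0$, let
$$B_r(u,v)=u^r-v^r-r\,v^{r-1}(u-v)\ \ge 0.$$
The *heat divergence* of index $r$ is
$$D_r(P,Q)=\int_0^\infty\!\!\int_{\mathbb R^d}B_r\big(p_t(z),q_t(z)\big)\,dz\,dt .$$

The ingredients are known. Up to normalization, the inner integral is the density power divergence of Basu et al. (1998). Smoothing both arguments is the idea behind spread divergences (Zhang et al., 2020), and Luo et al. (2023) integrate the Kullback–Leibler divergence over noise levels. Our contribution is the choice of index and weight, and the resulting comparison with $w$.

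**Theorem 2.** *Let $1<r\le2$, and suppose that $\beta:=2-d(r-1)>0$. Then $D_r$ is a finite divergence with property (I), and with property (S) of order $\beta$. For every $m$,*
$$\mathbb E\,D_r(\hat P_m,Q)=D_r(P,Q)+\mathbb E\,D_r(\hat P_m,P),\tag{1}$$
*and the last term is finite. Hence (U) holds whenever differentiation and expectation commute. For $d=1$, $D_2$ is the Cramér distance.*

The three properties therefore do not distinguish between members of the family. What distinguishes them is how they weigh mass against distance. Moving an isolated atom of mass $a$ over a distance $h$ has Wasserstein cost $ah$, while its cost under $D_r$ is proportional to $a^rh^\beta$. The latter is a function of the former exactly when $r=\beta$, that is, at
$$r_*=\frac{d+2}{d+1}=2\alpha .$$

**Theorem 3.** *For all distributions $P,Q$ on $\Omega$,*
$$c\,w(P,Q)^2\ \le\ D_{r_*}(P,Q)\ \le\ C\,w(P,Q)^{r_*}.\tag{2}$$
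*The upper bound holds on all of $\mathbb R^d$. Consequently, the single-sample loss $\ell(Q;x)=D_{r_*}(\delta_x,Q)$ satisfies*
$$\operatorname{err}(\ell,\mathcal Q,\varepsilon)\le C\varepsilon^{\alpha}$$
*for every model class $\mathcal Q$ and every $\varepsilon>0$.*

No density or smoothness assumption is needed. Together, Theorems 1 and 3 give, for $\varepsilon\in(0,1]$ and batch size $m$,
$$c\,m^{-3}\varepsilon^\alpha\ \le\ \sup_{\mathcal Q}\,\inf_\ell\ \operatorname{err}(\ell,\mathcal Q,\varepsilon)\ \le\ C\varepsilon^\alpha .$$
Neither a larger fixed batch nor knowledge of the class improves the worst-case exponent.

### 4.2 Comparison to the Cramér Distance

As $r\downarrow1$, the function $B_r(u,v)/(r-1)$ tends to the Kullback–Leibler integrand $u\log(u/v)-u+v$. On the line, the optimal index $r_*=3/2$ thus lies halfway between the Kullback–Leibler and Cramér indices. The next result quantifies the gain over the Cramér distance and its multivariate extension.

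**Proposition 1.** *For $\ell(Q;x)=\mathcal E(\delta_x,Q)$ and $\varepsilon\in(0,1]$,*
$$c\,\varepsilon^{1/(d+1)}\le\sup_{\mathcal Q}\operatorname{err}(\ell,\mathcal Q,\varepsilon)\le C\varepsilon^{1/(d+1)}.$$

We include this as a baseline. Modeste and Dombry (2024) give Hölder comparisons between energy and Wasserstein distances, and Colasanto et al. (2026) analyze the stratified sample used in our example. A decaying exponent is a general feature of kernel norms: Vayer and Gribonval (2023) show that a bound $w\lesssim\mathrm{MMD}^a$ on a ball, with a bounded kernel, forces $a\le2/d$. By contrast, the exponent on the left of (2) does not depend on $d$.

## 5 Losses for Implicit Generators

Up to a term independent of $Q$, noise level $t$ contributes
$$(r-1)\,\mathbb E\,q_t(Y+\sqrt t\,Z)^{r-1}-r\,\mathbb E\,q_t(x+\sqrt t\,Z)^{r-1}$$
to $D_r(\delta_x,Q)$, where $Y\sim Q$ and $Z\sim\mathcal N(0,I)$ are independent. The density $q_t$ is explicit for finitely supported models and for Gaussian mixtures. A GAN generator, however, only provides samples.

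Borrowing the terminology of Frongillo et al. (2022), call a sample loss *black-box* if
$$\ell(Q;x_1,\dots,x_m)=\mathbb E\,h(x_1,\dots,x_m;Y_1,\dots,Y_m)$$
for a bounded measurable $h$ and independent $Y_i\sim Q$. Examples include estimates of squared MMD, minibatch Wasserstein and Sinkhorn losses, and the Cramér GAN generator loss with its critic held fixed.

**Theorem 4.** *Let $d\ge1$, $m\ge2$ and $\varepsilon\in(0,1]$.*

- ***Lower bound.*** *There is a model class on which every black-box loss of batch size $m$ has error at least $c\,m^{-3}\varepsilon^{2/(d+2)}$.*
- ***Upper bound.*** *There is a black-box loss, depending only on $d$ and $\varepsilon$, with error at most $C\varepsilon^{2/(d+2)}$ on every model class. It uses one data sample and two model samples.*

The upper bound uses $D_2$ with the small noise levels removed. It is close to an observation of Kunkel et al. (2026), who place the $\dot H^{-1}$ norm between $w$ and $w^{2/(d+2)}$ for square-integrable densities of bounded support. The main content of Theorem 4 is the lower bound. It shows that, in the worst case, no function of two fixed-size minibatches has a better exponent than a well-chosen kernel.

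## 6 Conclusion

Unbiased gradients have a definite price in Wasserstein accuracy: an approximation error of $\varepsilon$ becomes $\varepsilon^{(d+2)/(2d+2)}$ in the worst case. The heat divergence pays only this price and keeps the three properties that motivated the Cramér distance. Losses that only sample the model must pay more.

Our lower bounds use large nonconvex classes. They do not cover procedures that change the objective using earlier batches, such as training a critic. We have not optimized the dependence on $m$ or the dependence of the constants on $d$. The variance of heat divergence gradients and their behaviour in practice remain open.

## Appendix A. Proofs

### A.1 Tools for the Lower Bounds

**Lemma 1.** *Suppose distinct members of $\mathcal Q$ are at Wasserstein distance at least $\Delta\ge2\varepsilon$. Let $(P,Q^+,Q^-)$ be a random triple taking finitely many values, with $Q^\pm\in\mathcal Q$ and $w(P,Q^+)\le\varepsilon$ always, and with $\Pr(Q^+\ne Q^-)>0$. If $\mathbb E L(P,Q^+)=\mathbb E L(P,Q^-)$, then $\operatorname{err}(\ell,\mathcal Q,\varepsilon)\ge\Delta/2$.*

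*Proof.* The difference $L(P,Q^-)-L(P,Q^+)$ has mean zero and vanishes when $Q^+=Q^-$. It is therefore nonpositive at some outcome with $Q^+\neq Q^-$. At that outcome, $L(P,\cdot)$ has a minimizer $\hat Q\ne Q^+$, and $w(P,\hat Q)\ge\Delta-\varepsilon$. ∎

**Lemma 2.** *For $1\le k\le N$ and $0\le\rho\le1/N$, there is a random set $S\subseteq[N]$ with $|S|\le k$ always, whose membership indicators are $k$-wise independent with mean $\rho$.*

*Proof.* For $|A|\le k$, set
$$\Pr(S=A)=\sum_{A'\supseteq A,\ |A'|\le k}(-1)^{|A'\setminus A|}\rho^{|A'|}=\rho^{|A|}\sum_{j=0}^{k-|A|}\binom{N-|A|}{j}(-\rho)^j .$$
The terms alternate in sign and do not increase in size, so the sum is nonnegative. Möbius inversion gives $\Pr(S\supseteq A)=\rho^{|A|}$ for $|A|\le k$. The case $A=\emptyset$ shows that the total mass is one, and the other cases give the independence. ∎

The next lemma is a standard random coding argument. The weight $\operatorname{wt}$ of a binary vector is its number of ones.

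**Lemma 3.** *There is an absolute constant $\gamma>0$ such that the following holds for all large $N$, with $s=\lfloor N/100\rfloor$. The number $V$ of vectors $v\in\mathbb Z^N$ with $\|v\|_1\le\gamma N$ satisfies $V^2<2^s$. Moreover, there is a $2s\times N$ matrix $G$ over $\mathbb F_2$, with top half $H$, such that:*

*(a) every nonempty sum of rows of $G$ has weight in $[0.4N,\,0.6N]$;*

*(b) every set of at most $\gamma N$ columns of $H$ is linearly independent.*

*Proof.* With $k=\lfloor\gamma N\rfloor$, we have $V\le2^k\binom{N+k}{k}\le2^{N/300}$ if $\gamma$ is small enough. Choose $G$ uniformly at random. By Hoeffding's inequality, (a) fails with probability at most $2^{2s}\cdot2e^{-N/50}$. Property (b) fails with probability at most $V2^{-s}$. Both bounds tend to zero. ∎

By (b), if $u$ is uniform on $\mathbb F_2^s$, then any $\lfloor\gamma N\rfloor$ coordinates of $u^\top H$ are independent fair bits. This is the usual construction of limited independence from codes (Alon et al., 1986).

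**The grid.** Divide $\Omega$ into $N=n^d$ cubes of side $1/n$. If cell $i$ has lowest corner $o_i$, set $x_{i,j}=o_i+je_1/(4n)$ for $j=0,1,2,3$. These points are at least $1/(4n)$ apart, and points in the same cell are within $1/n$. For distributions on these points, with $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$,
$$w(P,Q)\ge\frac{\mathrm{TV}(P,Q)}{4n},\qquad\text{and}\qquad w(P,Q)\le\frac{\mathrm{TV}(P,Q)}{n}\ \text{ if all cell masses agree.}\tag{3}$$

**The trivial range.** The class $\{\delta_0\}$ and the target $\delta_{\varepsilon e_1}$ force error $\varepsilon$ for every loss. In both lower bounds we may therefore assume that the claimed bound exceeds $\varepsilon$. In each proof this will imply $\sqrt N>m^3/c$. Taking $c$ small then ensures that Lemma 3 applies and that
$$2m\le\gamma N,\qquad 20m<N,\qquad 16m^3\le\sqrt N,\qquad(1+2mN)^{2m}\le2^s.\tag{4}$$

### A.2 Lower Bound for Sample Losses

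*Proof (Theorem 1).* Let $n=\lceil(m/\varepsilon)^{1/(d+1)}\rceil$ and $N=n^d$. If $cm^{-3}\varepsilon^\alpha>\varepsilon$, then $\sqrt N\ge\varepsilon^{\alpha-1}>m^3/c$, so we may assume (4). Let $M$ be the smallest even integer with $M\ge5m^{3/2}\sqrt N$.

**The model class.** For $\theta\in\mathbb Z_M^N$, define a distribution $R_\theta$ by
$$R_\theta(x_{i,j})=\frac{1+\cos(2\pi\theta_i/M-j\pi/2)}{4N}.$$
Every cell has mass $1/N$. Write $\|\theta-\theta'\|$ for the sum over coordinates of the cyclic distances. A chord of the unit circle spanning $k\le M/2$ steps of angle $2\pi/M$ has length $2\sin(\pi k/M)\ge4k/M$. Hence
$$\mathrm{TV}(R_\theta,R_{\theta'})\ge\frac{\|\theta-\theta'\|}{NM}.\tag{5}$$

Write $\theta_i=2y_i+b_i$, with $y_i\in\mathbb Z_{M/2}$ and $b_i\in\{0,1\}$. Choose $g:\mathbb Z_{M/2}^N\to\mathbb F_2^s$ so that
$$g(y)-g(y')\notin\{Hv:\operatorname{wt}(v)\le\gamma N\}\quad\text{whenever }0<\|y-y'\|\le\gamma N.$$
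A greedy choice works, because at most $V^2<2^s$ values are forbidden at each step. Define
$$\mathcal C=\{\theta:Hb=g(y)\},\qquad\mathcal Q=\{R_\theta:\theta\in\mathcal C\}.$$

Suppose that $\theta,\theta'\in\mathcal C$ and $\|\theta-\theta'\|\le\gamma N$. Then $\|y-y'\|$ and $\operatorname{wt}(b-b')$ are both at most $\gamma N$, and $H(b-b')=g(y)-g(y')$. The choice of $g$ forces $y=y'$, and Lemma 3(b) then forces $b=b'$. By (3) and (5), distinct elements of $\mathcal C$ therefore give models at distance at least
$$\Delta=\frac{\gamma}{4nM}.$$

**The random triple.** Let $\nu^+$ be uniform on $\mathbb Z_M$, and set
$$\nu^-(j)=\frac1M\Big(1+(N-1)\sum_{|k|\le m}\sin^2(\pi k/M)\cos(2\pi kj/M)\Big).$$
This is a probability distribution, since $N\sum_{|k|\le m}\sin^2(\pi k/M)\le2\pi^2m^3N/M^2<1$. Because $M>2m$, the Fourier coefficients $\hat\nu(k)=\sum_j\nu(j)e^{2\pi\mathrm ikj/M}$ satisfy
$$\hat\nu^-(k)=\hat\nu^+(k)+(N-1)\sin^2(\pi k/M),\qquad|k|\le m.\tag{6}$$

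Draw the following independently:

- $\zeta$ uniform on $\mathbb Z_M^N$;
- $S$ from Lemma 2, with $k=m$ and $\rho=1/N$;
- $T\subseteq[N]$, the support of $z+u^\top H$, where $z$ is the last row of $G$ and $u$ is uniform on $\mathbb F_2^s$.

Given these, draw $\theta^+$ and $\theta^-$ independently across coordinates:

- If $i\in S$, let $\theta_i^\pm=\zeta_i-\eta_i^\pm$, with independent $\eta_i^\pm\sim\nu^\pm$.
- If $i\notin S$, let $\theta_i^+=\zeta_i$, and let $\theta_i^-$ be uniform on the pair containing $\zeta_i$. Here $\mathbb Z_M$ is split into the pairs $\{2y,2y+1\}$ if $i\in T$, and into the pairs $\{2y-1,2y\}$ if $i\notin T$.

The vectors $\zeta$ and $\theta^+$ differ in at most $m$ coordinates, so (3) gives
$$w(R_\zeta,R_{\theta^+})\le\frac{m}{nN}\le\varepsilon .$$

**Matching moments.** Fix a sample loss on $\mathcal Q$. Let $F(\zeta,\theta)=L(R_\zeta,R_\theta)$ for $\theta\in\mathcal C$, and let $F(\zeta,\theta)=0$ otherwise. For fixed $\theta$, this is a linear combination of products of $m$ masses of $R_\zeta$. Thus
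$$F(\zeta,\theta)=\sum_{k\in\mathbb Z^N,\ \|k\|_1\le m}F_k(\theta)\,e^{2\pi\mathrm i\langle k,\zeta\rangle/M}.\tag{7}$$

Given $(S,T)$, each $\theta_i^\pm$ is obtained from $\zeta_i$ by a doubly stochastic kernel. So each of $\theta^+$ and $\theta^-$ is uniform and independent of $(S,T)$.

Given $(S,T,\theta^-)$, the differences $\zeta_i-\theta_i^-$ are independent. They have law $\nu^-$ for $i\in S$. For $i\notin S$, the coordinate $\zeta_i$ is uniform on the pair containing $\theta_i^-$, and the two pairings match $\theta_i^-$ with its two neighbours. Now average over $S$ and $T$, whose indicators are $m$-wise independent. Given $\theta^-$ alone, any $m$ of the differences are independent, with common law
$$\big(1-\tfrac1N\big)\big(\tfrac14\delta_{-1}+\tfrac12\delta_0+\tfrac14\delta_1\big)+\tfrac1N\nu^-.$$
In the same way, given $\theta^+$, any $m$ of the differences $\zeta_i-\theta_i^+$ are independent, with common law $(1-\frac1N)\delta_0+\frac1N\nu^+$.

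The three-point law above has Fourier coefficient $1-\sin^2(\pi k/M)$. By (6), the two common laws therefore have equal coefficients for $|k|\le m$. Each term of (7) involves at most $m$ coordinates of $\zeta$, with frequencies in this range. It follows that
$$\mathbb E F(\zeta,\theta^+)=\mathbb E F(\zeta,\theta^-).\tag{8}$$

**Restricting to the code.** Let $x$ be a nonempty sum of rows of $H$. Lemma 3(a) applies to each of $x$, $\mathbf 1_T$ and $x+\mathbf 1_T$, so
$$|\operatorname{supp}x\cap T|=\tfrac12\big(\operatorname{wt}(x)+\operatorname{wt}(\mathbf 1_T)-\operatorname{wt}(x+\mathbf 1_T)\big)\ge0.1N>2m .$$
Consequently, the columns of $H$ indexed by $T$ span $\mathbb F_2^s$ even after any $2m$ of them are removed.

Write $\theta^\pm=2y^\pm+b^\pm$. Given $(S,T,\zeta,\theta^+)$, the bits $b_i^-$ with $i\in T\setminus S$ are independent and fair. They are also independent of $y^-$ and of the other bits of $b^-$. By the spanning property, $Hb^--g(y^-)$ is uniform. Hence
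$$\Pr(\theta^-\in\mathcal C\mid\zeta,\theta^+)=2^{-s}.\tag{9}$$

Next fix $I\subseteq[N]$ with $|I|\le m$. Given $(S,T,\theta^-,\zeta_I)$, the bits $b_i^+$ with $i\in T\setminus(S\cup I)$ are independent and fair. They are also independent of $y^+$ and of the other bits of $b^+$. The same reasoning gives
$$\Pr(\theta^+\in\mathcal C\mid\zeta_I,\theta^-)=2^{-s}.\tag{10}$$

Let $\mathcal A$ be the event that both $\theta^+$ and $\theta^-$ lie in $\mathcal C$. Apply (9) directly, and apply (10) to each term of (7). For both signs we obtain
$$\mathbb E\big[\mathbf 1_{\mathcal A}F(\zeta,\theta^\pm)\big]=2^{-s}\,\mathbb EF(\zeta,\theta^\pm).$$
By (8), these two quantities are equal.

Also, $\Pr(\mathcal A)=2^{-2s}$, whereas $\Pr(\theta^+=\theta^-)\le2^{-(N-m)}<2^{-2s}$. So, conditionally on $\mathcal A$, the triple $(R_\zeta,R_{\theta^+},R_{\theta^-})$ has equal expected losses, and its two models differ with positive probability.

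**The bound.** Since $M\le7m^{3/2}\sqrt N$ and $n\le2(m/\varepsilon)^{1/(d+1)}$,
$$\Delta\ge\frac{\gamma}{28\cdot2^{(d+2)/2}}\;m^{-3/2-\alpha}\,\varepsilon^\alpha\ge2cm^{-3}\varepsilon^\alpha>2\varepsilon$$
for small enough $c$. Lemma 1 completes the proof. ∎

### A.3 Properties of the Heat Divergence

The joint convexity in the next lemma is known (Bauschke and Borwein, 2001).

**Lemma 4.** *For $1<r\le2$, both $B_r$ and $B_r^{1/r}$ are jointly convex on $(0,\infty)^2$, and*
$$B_r(u,v)\ge\frac{r(r-1)}2\,\frac{(u-v)^2}{(u+v)^{2-r}}.\tag{11}$$

*Proof.* Taylor's formula gives
$$B_r(u,v)=r(r-1)\int_0^1(1-\lambda)\,\frac{(u-v)^2}{\big((1-\lambda)v+\lambda u\big)^{2-r}}\,d\lambda,$$
which implies (11). The map $(x,y)\mapsto x^2/y$ is convex and nonincreasing in $y>0$, and the denominator above is concave. So $B_r$ is convex.

The function $B_r^{1/r}$ is nonnegative and homogeneous of degree one. It is therefore the gauge of the convex set $\{B_r\le1\}$, and is itself convex. ∎

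*Proof (Theorem 2).* The integrand vanishes only where $p_t=q_t$, and Gaussian convolution is injective. So $D_r(P,Q)=0$ exactly when $P=Q$.

**(I).** The smoothed densities of $A+X$ and $A+Y$ are $\mathbb E\,p_t(z-A)$ and $\mathbb E\,q_t(z-A)$. Apply Jensen's inequality to $B_r$, then integrate in $z$ and $t$.

**(S).** The smoothed density of $aX$ is $a^{-d}p_{t/a^2}(z/a)$. A change of variables gives
$$D_r(aX,aY)=a^{2+d-dr}D_r(X,Y)=a^\beta D_r(X,Y).$$

**Finiteness.** Completing the square gives
$$\int B_r\big(\varphi_t(z-x),\varphi_t(z-y)\big)\,dz=r^{1-d/2}(2\pi t)^{-d(r-1)/2}\Big(1-e^{-\frac{(r-1)|x-y|^2}{2rt}}\Big).$$
This is integrable in $t$, because $0<d(r-1)/2<1$. Hence
$$D_r(\delta_x,\delta_y)=\kappa\,|x-y|^\beta\tag{12}$$
with $\kappa=\kappa(d,r)<\infty$. By joint convexity, $D_r(P,Q)\le\kappa\,\mathbb E|X-Y|^\beta<\infty$ for any coupling. Likewise, $\mathbb ED_r(\hat P_m,P)\le\kappa\,\mathbb E|X-X'|^\beta<\infty$ for independent $X,X'\sim P$.

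**(U).** For a bounded positive random variable $Z$, the definition of $B_r$ gives
$$\mathbb EB_r(Z,v)=B_r(\mathbb EZ,v)+\mathbb EB_r(Z,\mathbb EZ).$$
Take $Z=(\hat P_m*\varphi_t)(z)$, whose mean is $p_t(z)$, and take $v=q_t(z)$. All three terms are nonnegative, so Tonelli's theorem gives (1). The last term of (1) does not depend on $Q$.

**The Cramér case.** Let $d=1$, and let $\chi$ be the difference of the characteristic functions of $P$ and $Q$. By Plancherel's theorem,
$$D_2(P,Q)=\frac1{2\pi}\int|\chi(\xi)|^2\int_0^\infty e^{-t\xi^2}dt\,d\xi=\frac1{2\pi}\int\frac{|\chi(\xi)|^2}{\xi^2}\,d\xi=\int(F_P-F_Q)^2.\qquad∎$$

### A.4 Comparison with the Wasserstein Metric

We use two classical results.

- **Square function bound** (Stein, 1993, Chapter I). Let $\psi$ be a Schwartz function with integral zero, and put $\psi_\sigma=\sigma^{-d}\psi(\cdot/\sigma)$. For $1<a<\infty$,
$$\Big\|\Big(\int_0^\infty|\psi_\sigma*v|^2\,\frac{d\sigma}{\sigma}\Big)^{1/2}\Big\|_a\le C_{\psi,a}\|v\|_a .$$
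- **Maximal inequality** (Stein, 1970, Chapters I and III). For a finite positive measure $\mu$ and $\lambda>0$, the set $\{\sup_t\mu*\varphi_t>\lambda\}$ has Lebesgue measure at most $C\mu(\mathbb R^d)/\lambda$.

**Lemma 5.** *For distributions $P,Q$ on $\Omega$, there are functions $g_t\ge0$ such that, for every $\tau\ge0$,*
$$w(P,Q)\le C\sqrt\tau+\int_\tau^\infty\!\!\int g_t\,|p_t-q_t|\,dz\,dt.$$
*Moreover, $\Gamma=(\int_0^\infty g_t^2\,dt)^{1/2}$ satisfies $\|\Gamma\|_a\le C_{d,a}$ for $1<a<\infty$.*

*Proof.* Take an optimal 1-Lipschitz function $f$ on $\mathbb R^d$ with $f(0)=0$. Clip it between $\pm(2\sqrt d-|z|)_+$. This preserves the Lipschitz bound and the values on $\Omega$, and the support now lies in a fixed ball.

Put $f_t=f*\varphi_t$ and $g_t=|\nabla^2 f_t|$, where $\nabla^2$ denotes the Laplacian. By the heat equation,
$$\frac d{dt}\int f_{2t}\,d(P-Q)=\int(\nabla^2 f_t)\,(p_t-q_t)\,dz .$$
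We have $\|f-f_{2\tau}\|_\infty\le\sqrt{2d\tau}$, and $f_{2t}\to0$ uniformly as $t\to\infty$. Integrating from $\tau$ to $\infty$ proves the first claim for $\tau>0$. The case $\tau=0$ follows by taking a limit.

For the second claim, write $\nabla^2 f_t=\sum_j\partial_j\varphi_t*\partial_jf$, and note that $\partial_j\varphi_t=t^{-1/2}\psi^j_{\sqrt t}$ with $\psi^j=\partial_j\varphi_1$. Thus
$$\int_0^\infty|\partial_j\varphi_t*\partial_jf|^2\,dt=2\int_0^\infty|\psi^j_\sigma*\partial_jf|^2\,\frac{d\sigma}\sigma .$$
Each $\partial_jf$ is bounded by one and supported in a fixed ball. The square function bound now gives the claim. ∎

*Proof (Theorem 3).* Write $r=r_*$, so that $\beta=r$.

**Upper bound.** For any coupling $(X,Y)$ of $P$ and $Q$,
$$\big(p_t(z),q_t(z)\big)=\mathbb E\big(\varphi_t(z-X),\varphi_t(z-Y)\big).$$
Apply Jensen's inequality to $B_r^{1/r}$, then Minkowski's inequality in $L^r(dz\,dt)$, and then (12):
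$$D_r(P,Q)^{1/r}\le\mathbb E\big[D_r(\delta_X,\delta_Y)^{1/r}\big]=\kappa^{1/r}\,\mathbb E|X-Y| .$$
Taking the infimum over couplings gives $D_r\le\kappa w^r$.

**Lower bound.** Let $p^*=\sup_t(p_t+q_t)$. Lemma 5 with $\tau=0$, the Cauchy–Schwarz inequality and (11) give
$$w(P,Q)^2\le\iint\frac{(p_t-q_t)^2}{(p_t+q_t)^{2-r}}\cdot\iint g_t^2\,(p_t+q_t)^{2-r}\le C\,D_r(P,Q)\int\Gamma^2\,(p^*)^{2-r}\,dz .$$
The exponent conjugate to $r$ is $d+2$. Splitting at $p^*=1$ and applying Hölder's inequality,
$$\int\Gamma^2(p^*)^{2-r}\le\|\Gamma\|_2^2+\|\Gamma\|_{2d+4}^2\Big(\int_{p^*>1}(p^*)^{a}\Big)^{1/r},\qquad a=r(2-r)=1-\frac1{(d+1)^2}.$$
Since $a<1$, the maximal inequality gives
$$\int_{p^*>1}(p^*)^a\le C+C\int_1^\infty\lambda^{a-2}\,d\lambda\le C.$$
This proves (2).

**The error bound.** The loss is bounded on $\Omega$ by (2). By (1), a minimizer $\hat Q$ of its expectation also minimizes $D_r(P,\cdot)$ over $\mathcal Q$. If $Q\in\mathcal Q$ satisfies $w(P,Q)\le\varepsilon$, then
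$$c\,w(P,\hat Q)^2\le D_r(P,\hat Q)\le D_r(P,Q)\le C\varepsilon^{2\alpha}.\qquad∎$$

### A.5 Kernel Losses

For $\tau>0$, let $K_\tau(P,Q)=\int_\tau^\infty\|p_t-q_t\|_2^2\,dt$. Lemma 5 and the Cauchy–Schwarz inequality give, on $\Omega$,
$$w(P,Q)\le C\sqrt\tau+C\,K_\tau(P,Q)^{1/2}.\tag{13}$$
Since $P-Q$ has total mass zero, we also have
$$\|p_t-q_t\|_2^2=-\iint\big(\varphi_{2t}(0)-\varphi_{2t}(x-y)\big)\,d(P-Q)(x)\,d(P-Q)(y).\tag{14}$$

*Proof (Theorem 4, upper bound).* The function $k_\tau(x)=\int_\tau^\infty(\varphi_{2t}(0)-\varphi_{2t}(x))\,dt$ is finite and continuous. Take
$$h=2k_\tau(x_1-y_1)-k_\tau(y_1-y_2).$$
By (14), the expected loss equals $K_\tau(P,Q)$ up to a term independent of $Q$.

Minkowski's inequality, applied to a coupling, gives
$$\|p_t-q_t\|_2\le w(P,Q)\,\|\partial_1\varphi_t\|_2=C\,w(P,Q)\,t^{-(d+2)/4}.$$
Hence $K_\tau\le Cw^2\tau^{-d/2}$. By (13), every minimizer satisfies
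$$w(P,\hat Q)\le C\big(\sqrt\tau+\varepsilon\tau^{-d/4}\big).$$
Take $\tau=\varepsilon^{4/(d+2)}$. ∎

*Proof (Proposition 1).* The expected loss equals $\mathcal E(P,Q)$ up to a term independent of $Q$.

**Upper bound.** We have $\mathcal E(P,Q)=\int f\,d(P-Q)$ for the 2-Lipschitz function $f(x)=\mathbb E|x-Y|-\mathbb E|x-X|$. So $\mathcal E\le2w$, and every minimizer has $\mathcal E(P,\hat Q)\le2\varepsilon$.

By scaling, $\int_0^\infty t^{(d-1)/2}(\varphi_{2t}(0)-\varphi_{2t}(x))\,dt$ is a finite positive multiple of $|x|$. With (14), this gives $K_\tau\le C\tau^{-(d-1)/2}\mathcal E$. Now apply (13) with $\tau=\varepsilon^{2/(d+1)}$.

**Lower bound.** Let $U$ be uniform on $\Omega$, and let $n=\lceil(\sqrt d/\varepsilon)^{1/(d+1)}\rceil$. Let $\hat U$ be the empirical distribution of one independent uniform point from each of the $N=n^d$ cells. The cross terms in $\mathbb E\,\mathcal E(U,\hat U)$ vanish, and each of the $N$ diagonal terms is at most $\sqrt d/(nN^2)$. We may therefore fix a realization with $\mathcal E(U,\hat U)\le\varepsilon$. Balls of radius $c/n$ around its atoms cover at most half of $\Omega$, so $w(U,\hat U)\ge c/(2n)$.

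Set
$$P=\tfrac12(\delta_0+U),\qquad Q^+=\tfrac12(\delta_{\varepsilon e_1}+U),\qquad Q^-=\tfrac12(\delta_0+\hat U).$$
Then $w(P,Q^+)=\mathcal E(P,Q^+)=\varepsilon/2$, while $\mathcal E(P,Q^-)\le\varepsilon/4$. From the class $\{Q^+,Q^-\}$ the energy distance selects $Q^-$, and
$$w(P,Q^-)=\tfrac12w(U,\hat U)\ge c\,\varepsilon^{1/(d+1)}.\qquad∎$$

### A.6 Lower Bound for Black-Box Losses

*Proof (Theorem 4, lower bound).* Let $n=\lceil(8m^3/\varepsilon)^{2/(d+2)}\rceil$ and $N=n^d$. If $cm^{-3}\varepsilon^{2/(d+2)}>\varepsilon$, then $\sqrt N\ge\varepsilon^{-d/(d+2)}>m^3/c$, so we may assume (4).

**Light and heavy atoms.** Put $m'=2m-1$, and define the masses
$$a_0=\frac1{2N},\qquad a_j=\frac{j^2}{\sqrt N}\quad(1\le j\le m').$$
Interpolation at squares is a device from the study of approximate degree (Špalek, 2008). Let $\lambda_1,\dots,\lambda_{m'}$ be the Lagrange weights for evaluation at $a_0$ from the nodes $a_1,\dots,a_{m'}$. Thus $\sum_{j\ge1}\lambda_ja_j^k=a_0^k$ for $0\le k\le2m-2$. Since $0<a_0<a_1$,
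$$|\lambda_j|\le\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2\,(m'!)^2}{(m'-j)!\,(m'+j)!}\le2 .$$
Set $\mu_0=1$, and $\mu_j=-\lambda_ja_0^2/a_j^2$ for $j\ge1$. Then
$$\sum_{j=0}^{m'}\mu_ja_j^k=0\quad(2\le k\le2m),\qquad\sum_{j\ge1}|\mu_j|\le\frac1{2N}\sum_{j\ge1}j^{-4}\le\frac1N.\tag{15}$$

Choose a random pattern $J\in\{0,\dots,m'\}^N$ with at most $2m$ nonzero entries, whose entries are $2m$-wise independent with $\Pr(J_i=j)$ proportional to $|\mu_j|$. To do so, draw its support from Lemma 2 and then draw the nonzero values independently.

There are at most $(1+2mN)^{2m}\le2^s$ patterns, so we can give them distinct labels $v(J)\in\mathbb F_2^s$. Let $\sigma=(u,v(J))^\top G$, where $u$ is uniform on $\mathbb F_2^s$ and independent of $J$. Given $J$, any $2m$ coordinates of $\sigma$ are independent fair bits.

**The random triple.** For $b\in\mathbb F_2^N$, define
$$R(J,b)=\sum_ia_{J_i}\delta_{x_{i,b_i}}+\Big(1-\sum_ia_{J_i}\Big)\delta_{x_{1,2}}.$$
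The light atoms have total mass at most $1/2$. The heavy atoms have total mass at most $8m^3/\sqrt N\le1/2$. So $R(J,b)$ is a probability distribution.

Let $\chi_i=1$ if $\mu_{J_i}<0$, and let $\chi_i=0$ otherwise. Set
$$P=R(J,\sigma+\chi),\qquad Q^+=R(J,\sigma),\qquad Q^-=R(J,\sigma+\mathbf 1).$$
Only heavy atoms move between $P$ and $Q^+$, so $w(P,Q^+)\le8m^3/(n\sqrt N)\le\varepsilon$. Also, $Q^+\neq Q^-$ always.

Let $\mathcal Q$ consist of all possible values of $Q^+$ and $Q^-$. The location vectors of two distinct members differ by $\mathbf 1$, by a nonempty sum of rows of $G$, or by such a sum plus $\mathbf 1$. By Lemma 3(a), they differ in at least $0.4N$ cells. In at least $0.4N-4m\ge0.2N$ of these cells, both atoms are light. The total variation distance is therefore at least $1/10$. By (3), distinct members of $\mathcal Q$ are at distance at least $\Delta=1/(40n)$.

**Matching moments.** Write $A_i=a_{J_i}$, $\xi_i=(-1)^{\sigma_i}$ and $\omega_i=\operatorname{sgn}\mu_{J_i}$. Under all three distributions, the masses at $x_{i,0}$ and $x_{i,1}$ have sum $A_i$. Their difference is $A_i\omega_i\xi_i$ under $P$, and $\pm A_i\xi_i$ under $Q^\pm$. For a black-box loss, it follows that
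$$L(P,Q^\pm)=\Phi\big((A_i)_i,\ (A_i\omega_i\xi_i)_i,\ (\pm A_i\xi_i)_i\big)$$
for a single polynomial $\Phi$ of total degree at most $2m$.

A monomial of $\Phi$ depends on the choice of sign only if its factor from some cell $i$ is
$$A_i^e\,(A_i\omega_i\xi_i)^k\,(\pm A_i\xi_i)^l\qquad\text{with $l$ odd}.$$
The monomial involves at most $2m$ cells, so its expectation factors over cells. Up to sign, the factor from cell $i$ has expectation
$$\mathbb E\big[A_i^{e+k+l}\omega_i^k\big]\;\mathbb E\big[\xi_i^{k+l}\big].$$
If $k$ is even, the second expectation vanishes. If $k$ is odd, then $2\le e+k+l\le2m$, and the first vanishes by (15). Hence $\mathbb EL(P,Q^+)=\mathbb EL(P,Q^-)$.

**The bound.** Since $n\le2(8m^3/\varepsilon)^{2/(d+2)}\le 8m^2\varepsilon^{-2/(d+2)}$,
$$\Delta\ge\frac{\varepsilon^{2/(d+2)}}{320\,m^2}\ge2cm^{-3}\varepsilon^{2/(d+2)}>2\varepsilon$$
for small enough $c$. Lemma 1 completes the proof. ∎
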